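# The Spectral Gap of Decentralized Model Merging under Orthogonal Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized merging-and-training, each agent aligns its neighbors' models to its own before averaging them. The alignments change in every round and need not be consistent around cycles, so the linear theory of gossip does not apply. We determine the rate of this process for orthogonal alignment, which uses a symmetry of low-rank adapters and attention heads. Let $1-\mu$ be the largest eigenvalue obtainable by deleting one agent's row and column from the mixing matrix. On every connected network, every round multiplies the squared disagreement by at most $1-\mu/50$, whatever the initialization, size, rank or conditioning of the models. The asymptotic rate of every run is at most $1-\mu$. This value is attained exactly on rings, complete graphs, square tori, hypercubes and expanders of large degree. On these networks the worst-case cost of merging is therefore the hitting time of the random walk, whereas plain averaging costs its relaxation time. We then prove that merging interleaved with SGD has rate $\mathcal O(1/\sqrt{NK})$ for nonconvex losses and non-IID data, with no dependence on model size in any term. Size-independent guarantees of either kind are false for permutation alignment.

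## 1. Introduction

Two parameter vectors can represent the same function and still have a useless average. Model merging addresses this by applying a symmetry to one model before averaging [2]. DIMAT, introduced by Saadati et al. [1], makes such a merge the communication step of decentralized learning. Its analysis rests on the thesis that aligned averaging has a spectral gap, at least as large as that of plain averaging and hence independent of model size.

The existence of this gap is assumed in [1, Assumption 3]. The comparison with plain averaging treats the merge as the mixing matrix times a permutation matrix. The actual operator has blocks $\pi_{ij}P^{ij}$ and generally has no such factorization. It depends discontinuously on the models and does not preserve their mean. What does govern its convergence?

For permutations no size-independent gap exists (Section 5). One might expect a continuous group to behave worse, since an arbitrarily small inconsistency around a cycle creates an eigenvalue arbitrarily close to one. We show that the orthogonal group has a size-independent gap, and we identify it. The contributions are the following.

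- **A global gap.** Every round contracts disagreement at rate $\Omega(\mu)$, with no assumption on the models (Theorem 1).
- **The exact rate.** No run is asymptotically slower than $(1-\mu)^k$, and on the standard topologies some run is exactly this slow (Theorems 2 and 3). The plain gap is always at least $2\mu$, so in the worst case the comparison proposed in [1] is reversed (Table 1).
- **Training.** The resulting SGD method has linear speedup, without any assumption on the alignments that occur along the run (Theorem 4).

| Topology | Gap $\gamma$ of plain averaging | Worst-case gap $\mu$ of aligned averaging |
|---|---|---|
| Fully connected | $N/(2N-2)$ | $1/(2N-2)$ |
| Ring | $\sin^2(\pi/N)$ | $\sin^2(\pi/2N)$ |
| Square 2D torus | $\Theta(1/N)$ | $\Theta(1/(N\log N))$ |
| Hypercube | $\Theta(1/\log N)$ | $\Theta(1/N)$ |

*Table 1. Gaps for $N\ge3$ agents, with self-weight $1/2$ and equal edge weights.*

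## 2. Related Work

**Decentralized Learning:** The analysis of decentralized SGD [3] uses a conserved mean and a linear contraction. Aligned averaging has neither. For consensus in curved spaces, the guarantees of [4, 5] require curvature bounds and, under positive curvature, nearby initial states. Global consensus on manifolds can be impossible [6]. Our orbit space is singular and has unbounded positive curvature.

**Model Merging:** Rotations are used to fuse transformers [7] and to aggregate low-rank adapters [8, 9]. The closest training analysis is that of FedRot-LoRA [8]. There a server supplies a common reference, and the stationarity bound retains an aggregation-error term. Inconsistency of pairwise alignments around cycles is studied for a single merge in [10, 11].

**Wasserstein Consensus:** Our distance is the Wasserstein distance between centered Gaussians [12], and our merge is the Riemannian consensus step for that metric. Related Wasserstein protocols are known to converge [13, 14, 15]; the multidimensional theorem of [15] gives no rate. The dimension-free rates for centralized Gaussian barycenters in [16, 17] depend on a condition number. We know of no earlier global linear rate for this consensus problem that is free of dimension and conditioning.

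Our proofs use connection Laplacians [18] and several classical ideas: Kato's inequality, the ground-state identity, monotonicity of Rayleigh quotients, and the Fuchs–Caves measurement [19].

## 3. Methodology

### 3.1 Preliminaries: Procrustes Matching

A model is a matrix $X\in\mathbb R^{r\times p}$, and $OX$ represents the same function for every $O\in O(r)$. An adapter $BA$ has this form with $X=[B^\top,A]$. So does a query–key pair, with $X=[W_Q^\top,W_K^\top]$. Norms are Frobenius unless marked otherwise. With $|X|=(X^\top X)^{1/2}$, the distance between models is

$$d(X,Y)^2=\min_{O\in O(r)}\|X-OY\|^2=\|X\|^2+\|Y\|^2-2\big\||X|\,|Y|\big\|_*, \tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm. One SVD gives a minimizer. A matrix $O$ is a minimizer exactly when $X(OY)^\top$ is symmetric positive semidefinite.

A model with many such blocks, each aligned separately, is covered by placing the blocks on the diagonal of one matrix. All our results hold for such models with the same constants.

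### 3.2 Problem Formulation

There are $N\ge2$ agents with mixing matrix $\Pi=(\pi_{ij})$. They minimize

$$f=\frac1N\sum_i f^i,\qquad f^i(X)=\mathbb E_{\xi\sim\mathcal D_i}F^i(X;\xi).$$

From now on $X=(X_1,\dots,X_N)$ collects their models. A *connection* $R$ assigns $R_{ij}=R_{ji}^\top\in O(r)$ to each edge, with $R_{ii}=I$. Define

$$(\mathcal W_RX)_i=\sum_j\pi_{ij}R_{ij}X_j,\qquad \mathcal L_R=I-\mathcal W_R,$$

$$\mathcal E_R(X,Y)=\langle X,\mathcal L_RY\rangle=\sum_{i<j}\pi_{ij}\langle X_i-R_{ij}X_j,\;Y_i-R_{ij}Y_j\rangle .$$

Write $\mathcal E_R(X)=\mathcal E_R(X,X)$, and write $\mathcal E$ when all $R_{ij}$ are identities. The *disagreement* $D(X)$ is given by

$$D(X)^2=\sum_{i<j}\pi_{ij}\,d(X_i,X_j)^2=\min_R\mathcal E_R(X).$$

A minimizing connection is *optimal for $X$*. Equivalently,

$$X_i(R_{ij}X_j)^\top\succeq0\quad\text{on every edge.} \tag{2}$$

### 3.3 Algorithmic Framework

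**Algorithm 1 (DIMAT-SGD with Procrustes matching).** For $k=0,\dots,K-1$:

1. Each pair of neighbors solves (1), giving a connection $R^k$ optimal for $X^k$. Ties are broken by any measurable rule.
2. Each agent draws a fresh independent sample and computes $G_i^k=\nabla F^i(X_i^k;\xi_i^k)$.
3. Set $X^{k+1}=\mathcal W_{R^k}X^k-\alpha G^k$.

A *merging run* is an infinite run with $\alpha=0$. We write $D_k=D(X^k)$.

## 4. Main Results

### 4.1 Assumptions

**Assumption 1.** The matrix $\Pi$ is symmetric and doubly stochastic, its graph is connected, and $\pi_{ii}\ge1/2$.

The last condition can be arranged by using $(I+\Pi)/2$. It gives $0\preceq\mathcal L_R\preceq I$ for every connection. Let $\Pi^{(i)}$ be $\Pi$ without row and column $i$, and set

$$\gamma=1-\lambda_2(\Pi),\qquad \mu=1-\max_i\lambda_1(\Pi^{(i)}).$$

Thus $\mu>0$ is the best constant for which $\mathcal E(u)\ge\mu\|u\|^2$ whenever $u\in\mathbb R^N$ has a zero entry. Up to absolute factors, $1/\mu$ is the largest expected hitting time of the walk $\Pi$ [20].

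The next assumption is needed only for training.

**Assumption 2.** The loss $f$ is bounded below by $f^*$, and:

- **Symmetry and smoothness.** Every $F^i(\cdot;\xi)$ is $O(r)$-invariant and has an $L$-Lipschitz gradient.
- **Bounded variances.** At every point, $\nabla F^i$ is unbiased, $\mathbb E\|\nabla F^i-\nabla f^i\|^2\le\sigma^2$, and $\frac1N\sum_i\|\nabla f^i-\nabla f\|^2\le\kappa^2$.

Smoothness is required here for each sample, which is stronger than in [1].

### 4.2 Convergence Analysis

Assumption 1 holds throughout. Proofs are in the Supplementary Material.

**Theorem 1 (global gap).** For all $r,p$, every $X$, and every connection $R$ optimal for $X$,

$$D(\mathcal W_RX)^2\le\mathcal E_R(\mathcal W_RX)\le\Big(1-\frac\mu{50}\Big)D(X)^2.$$

Every merging run converges to a limit with $D(X^\infty)=0$, and $\|X^k-X^\infty\|\le100D_k/\mu$.

**Remark 1.** The operator $\mathcal L_R$ can have arbitrarily small positive eigenvalues. The proof shows that, when $R$ is optimal, eigenvalues below $\mu/49$ carry less than half of the squared disagreement.

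**Theorem 2 (asymptotic rate).** For every merging run, $\lim_kD_k^{1/k}$ exists and is at most $1-\mu$.

Let $o$ be an agent attaining the maximum in the definition of $\mu$. Let $\psi\ge0$ be a top eigenvector of $\Pi^{(o)}$, extended by $\psi_o=0$. Call $\Pi$ *balanced* if, for some such choice,

$$\max_j\pi_{oj}\psi_j\le\tfrac12\sum_j\pi_{oj}\psi_j.$$

**Theorem 3 (exactness).** If $\Pi$ is balanced and $r\ge2$, some merging run has $D_k=(1-\mu)^kD_0>0$ for all $k$. The matrix $\Pi$ is balanced in each of the following cases:

1. The graph is arc-transitive, of degree at least two, with equal edge weights.
2. $\max_{i\ne j}\pi_{ij}\le\gamma/6$.

**Remark 2.** The first case includes all of Table 1. Some condition on the graph is necessary: on a tree, a change of frames makes any connection trivial, and the rate is at most $1-\gamma$.

**Remark 3.** Suppose the models act linearly on inputs with a common second-moment matrix $\Sigma\succ0$. Orthogonal *activation* matching is then Procrustes matching of the matrices $X_i\Sigma^{1/2}$. Merging commutes with right multiplication, so Theorems 1–3 apply in that metric too.

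**Theorem 4 (training).** There are absolute constants $c,C>0$ such that, under Assumption 2, Algorithm 1 with $0<\alpha\le c\mu^4/L$ satisfies

$$\frac1{KN}\sum_{k<K}\sum_i\mathbb E\|\nabla f(X_i^k)\|^2\le C\left(\frac{\Delta}{\alpha K}+\frac{L\alpha\sigma^2}{N}+\frac{L^2\alpha^2(\sigma^2+\kappa^2)}{\mu^4}\right)$$

from every initialization, where

$$\Delta=\frac1N\sum_if(X_i^0)-f^*+\frac{LD_0^2}{N\mu^2}.$$

**Corollary 1 (linear speedup).** Start from arbitrary models $Z_i$ and merge for $\lceil100\mu^{-1}\log(1/\mu)\rceil$ rounds. Then run Algorithm 1 with $\alpha=\sqrt{N/K}$, where $K\ge NL^2/(c^2\mu^8)$. The average squared gradient is

$$\mathcal O\left(\frac{\Delta_0+L\sigma^2}{\sqrt{NK}}+\frac{NL^2(\sigma^2+\kappa^2)}{\mu^4K}\right),\qquad \Delta_0=\frac1N\sum_i\big(f(Z_i)-f^*+2L\|Z_i\|^2\big).$$

**Remark 4.** This is the form of guarantee sought in [1]. The topology enters only the lower-order term. No rank, dimension or smallest singular value appears.

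## 5. Worked Examples

We examine the two topologies used in [1], with $N\ge3$ and edge weight $w$. In each example the optimal alignments are unique, so the slow rates are not caused by tie-breaking.

**Ring.** Take $r=1$ and $X_j=(\cos\frac{\pi j}N,\sin\frac{\pi j}N)$ for $0\le j<N$. The optimal sign is $-1$ on the edge $\{N-1,0\}$ and $+1$ elsewhere. Hence $\mathcal L_RX=2w(1-\cos\frac\pi N)X=\mu X$. This is an analogue of the twisted states of oscillator rings [21].

**Fully connected.** Here $\mu=w$. Let the rows of $X_i\in\mathbb R^{(N-2)\times N}$ be an orthonormal basis of $\{\mathbf1,e_i\}^\perp$, and let $H_{ij}$ swap coordinates $i$ and $j$. Then $X_iH_{ij}=R_{ij}X_j$ for an orthogonal $R_{ij}$. It is the unique optimum, because

$$X_i(R_{ij}X_j)^\top=I-X_ie_je_j^\top X_i^\top\succ0.$$

Moreover $(\mathcal L_RX)_i=w\sum_{j\ne i}X_ie_j(e_j-e_i)^\top=wX_i$. The computation also applies to the weights $w=1/N$ of [1]. There plain averaging finishes in one round, while this run shrinks to zero at rate $1-1/N$.

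**Permutations.** Now allow only row permutations. On the ring, give agent $j$ a model of norm one whose $r\ge2$ rows are planar vectors of equal length, at angles $2\pi(j+Nl)/(Nr)$ for $0\le l<r$. Optimal matching pairs nearest rows, so

$$\mathcal L_RX=\nu X,\qquad \nu=2w\Big(1-\cos\frac{2\pi}{Nr}\Big).$$

The gap therefore vanishes as $r\to\infty$.

Next give every agent the noiseless, $1$-smooth loss $\cos\|\cdot\|$, and take $\alpha=\nu/\sin1$. This configuration is a fixed point at which every gradient has norm $\sin1$. Since $\alpha\to0$ as $r\to\infty$, Theorems 1 and 4 both fail for permutations, even with constants depending arbitrarily on $\Pi$.

## 6. Conclusions

Orthogonal merging has a global spectral gap independent of the models. On balanced networks its worst-case value is exactly $\mu$, and on all connected networks it supports training with linear speedup.

Several questions remain open: (a) whether the factor $1-\mu/50$ can be replaced by $(1-\mu)^2$ in every round; (b) the exact rate on unbalanced networks; (c) the best powers of $\mu$ in Theorem 4; and (d) models in which one weight matrix is rotated on both sides.

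# Supplementary Material

## A. Additional Analysis

### A.1 Basic Inequalities

If $u\in\mathbb R^N$ has sum zero, applying the definition of $\mu$ to $u-u_i\mathbf1$ gives

$$\mu\big(\|u\|^2+Nu_i^2\big)\le\mathcal E(u)\quad\text{for every }i. \tag{3}$$

Choosing the largest $|u_i|$ shows $\gamma\ge2\mu$. The test vector $\mathbf1-e_i$ shows $\mu\le1/(2N-2)$.

For vectors $x_i\in\mathbb R^r$, their lengths $s_i=\|x_i\|$, and any connection, the triangle inequality gives Kato's inequalities

$$\mathcal E(s)\le\mathcal E_R(x),\qquad \big((I-\Pi)s\big)_i\le\|(\mathcal L_Rx)_i\|. \tag{4}$$

### A.2 Analysis of the Global Gap

**Lemma 1.** Let $R$ be optimal for $X$. Let $P$ be the spectral projector of $\mathcal L_R$ on $[0,\tau]$, where $\tau=\mu/49$. Then $\mathcal E_R(PX)\le\frac{105}{256}D(X)^2$.

*Proof.* Write $D=D(X)$ and assume $P\ne0$. View $\mathcal L_R$ as an $Nr\times Nr$ matrix. Arrange an eigenbasis of the range of $P$ into blocks $\Psi_i\in\mathbb R^{r\times q}$, normalized so that

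$$\sum_i\Psi_i^\top\Psi_i=NI,\qquad \mathcal L_R\Psi=\Psi\Lambda,\qquad 0\preceq\Lambda\preceq\tau I.$$

Products of families are taken agent by agent. Put

$$Z_i=\Psi_i^\top X_i,\qquad A=\frac1N\sum_iZ_i,\qquad U_i=Z_i-A,\qquad u^2=\mathcal E(U).$$

Then $PX=\Psi A$. On an edge $ij$, write

$$\nabla X=X_i-R_{ij}X_j,\quad \nabla\Psi=\Psi_i-R_{ij}\Psi_j,\quad \bar\Psi=\tfrac12(\Psi_i+R_{ij}\Psi_j),\quad \bar U=\tfrac12(U_i+U_j).$$

*Step 1: Optimality.* By (2), $M=X_i(R_{ij}X_j)^\top$ is symmetric positive semidefinite. Expanding gives the ground-state identity

$$\|Z_i-Z_j\|^2-\langle\Psi_iZ_i-R_{ij}\Psi_jZ_j,\nabla X\rangle=\operatorname{tr}(\nabla\Psi^\top M\,\nabla\Psi)\ge0.$$

Summing over edges yields $\mathcal E_R(\Psi Z,X)\le u^2$. Since $\Psi Z=PX+\Psi U$,

$$\mathcal E_R(PX)\le u^2-\mathcal E_R(\Psi U,X). \tag{5}$$

*Step 2: Product rules.* Define

$$a=\sum_i\langle U_i,\Lambda U_i\rangle,\quad b=\sum_{i<j}\pi_{ij}\langle\nabla\Psi\,\bar U,\nabla X\rangle,\quad g=\sum_{i<j}\pi_{ij}\langle\bar\Psi(U_i-U_j),\nabla X\rangle.$$

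Then $\mathcal E_R(\Psi U,X)=b+g$. Also

$$Z_i-Z_j=\nabla\Psi^\top X_i+\Psi_i^\top\nabla X-\nabla\Psi^\top\nabla X,$$

and the last product is unchanged when $i$ and $j$ are exchanged. Pair this identity with $\pi_{ij}U_i$ and sum over ordered pairs. Using $\sum_iU_i=0$, we obtain $u^2=a+(b+g)-2b$. With (5), this gives

$$u^2=a-b+g,\qquad \mathcal E_R(PX)\le a-2b. \tag{6}$$

*Step 3: Estimates.* By (3), $a\le\tau\|U\|^2\le u^2/49$.

Let $H=\sum_{i<j}\pi_{ij}(U_i-U_j)(U_i-U_j)^\top$, whose trace is $u^2$. Applying (3) to each coordinate of $z^\top U_i$, for arbitrary $z$, gives $U_iU_i^\top\preceq H/(N\mu)$. By convexity the same bound holds for $\bar U\bar U^\top$. Since $\sum_{i<j}\pi_{ij}\nabla\Psi^\top\nabla\Psi=N\Lambda$,

$$\sum_{i<j}\pi_{ij}\|\nabla\Psi\,\bar U\|^2\le\frac{\operatorname{tr}(\Lambda H)}\mu\le\frac{u^2}{49}.$$

Thus $|b|\le uD/7$.

For a unit vector $z$, the numbers $s_i=\|\Psi_iz\|$ have mean at most one, and $\mathcal E(s)\le N\tau$ by (4). By (3), each differs from the mean by at most $1/7$. Hence $\|\Psi_i\|_{\rm op}\le8/7$ and $|g|\le8uD/7$.

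The first relation in (6) now gives $\frac{48}{49}u^2\le\frac97uD$, so $u\le\frac{21}{16}D$. The second gives $\mathcal E_R(PX)\le(\frac9{256}+\frac38)D^2=\frac{105}{256}D^2$. ∎

**Proof of Theorem 1.** By the spectral theorem and Lemma 1,

$$\mathcal E_R(\mathcal W_RX)=\langle X,\mathcal L_R(I-\mathcal L_R)^2X\rangle\le\Big(1-\frac{151}{256}(2\tau-\tau^2)\Big)D^2\le(1-\tau)D^2.$$

Along a merging run, it follows that $D_{k+1}\le(1-\mu/100)D_k$. Since $\|X^{k+1}-X^k\|=\|\mathcal L_{R^k}X^k\|\le D_k$, summation proves the remaining claims. ∎

### A.3 Analysis of the Asymptotic Rate

**Lemma 2.** If $R$ is optimal for $X\ne0$ and $\mathcal L_RX=\nu X$, then $\nu=0$ or $\nu\ge\mu$.

*Proof.* Suppose $\nu<\mu$. Restrict all $X_i$ to the orthogonal complement of their common kernel, which preserves the hypotheses. If $X_iv=0$ for some $i$ and $v\ne0$, then $s_j=\|X_jv\|$ defines a nonzero vector with a zero entry. By (4), $\mathcal E(s)\le\nu\|s\|^2$, contradicting the definition of $\mu$. So every $X_i$ is injective.

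The range of the symmetric matrix in (2) then equals both the range of $X_i$ and that of $R_{ij}X_j$. Hence $R_{ij}X_j=X_iT_{ij}$, where $T_{ji}=T_{ij}^{-1}$ and, by (2), $T_{ij}\succ0$. The eigenvalue equation becomes $\sum_j\pi_{ij}(I-T_{ij})=\nu I$. Summing over $i$,

$$N\nu I=\sum_{i<j}\pi_{ij}\big(2I-T_{ij}-T_{ij}^{-1}\big)\preceq0.$$

Therefore $\nu=0$. ∎

**Proof of Theorem 2.** We may assume $D_k>0$ for all $k$. Rotate each agent's whole trajectory by a fixed matrix, and transform the connections accordingly, so that all agents have the same limit $A$. Put $Z_i^k=X_i^k-A$ and $\varepsilon_k=\|Z^k\|$. Comparison with the identity connection and Theorem 1 give

$$D_k\le\varepsilon_k\le100D_k/\mu.$$

In particular $\varepsilon_k$ decays geometrically and $\sum_{l\ge k}\varepsilon_l^2=O(\varepsilon_k^2)$. In this proof only, implicit constants may depend on the run and on $\Pi$. A subscript $k$ on $\mathcal W,\mathcal L,\mathcal E$ refers to $R^k$.

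*Step 1: The connection fixes $A$ to second order.* By (2), each $X_i^l(\mathcal L_lX^l)_i^\top$ is symmetric. Since $Z^k=\sum_{l\ge k}\mathcal L_lX^l$ and $A=X_i^l-Z_i^l$, the skew part of $A(Z_i^k)^\top$ is $O(\varepsilon_k^2)$.

Fix an edge, drop $k$, and put $\delta=R_{ij}A-A$. Then $\delta=Z_i-R_{ij}Z_j-(X_i-R_{ij}X_j)=O(\varepsilon)$. The symmetric matrix in (2) equals

$$AA^\top+A\delta^\top+Z_iA^\top+R_{ij}AZ_j^\top R_{ij}^\top+O(\varepsilon^2).$$

Thus $A\delta^\top-\delta A^\top=O(\varepsilon^2)$. Orthogonality gives $A^\top\delta+\delta^\top A=-\delta^\top\delta=O(\varepsilon^2)$.

On matrices $\delta$ vanishing on $\ker A$, these two linear expressions determine $\delta$. Indeed, suppose both are zero, and use singular bases for $A$, with positive singular values $s_1,\dots,s_t$. The columns of $\delta$ beyond $t$ vanish by assumption, and its rows beyond $t$ vanish by the first equation. For $l,m\le t$, the equations read $s_l\delta_{ml}=s_m\delta_{lm}$ and $s_l\delta_{lm}=-s_m\delta_{ml}$, so $\delta_{lm}=0$. Our $\delta$ vanishes on $\ker A$, and therefore

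$$R_{ij}^kA=A+O(\varepsilon_k^2). \tag{7}$$

*Step 2: The Rayleigh quotient converges.* From (7),

$$Z^{k+1}=\mathcal W_kZ^k+O(\varepsilon_k^2),\qquad \mathcal E_k(Z^k)=D_k^2+O(\varepsilon_k^3),$$

$$D_{k+1}^2\le\mathcal E_k(X^{k+1})=\mathcal E_k(\mathcal W_kZ^k)+O(\varepsilon_k^3).$$

Together these imply

$$\langle Z^{k+1},\mathcal W_{k+1}Z^{k+1}\rangle\ge\langle Z^k,\mathcal W_k^3Z^k\rangle-O(\varepsilon_k^3). \tag{8}$$

Set $\hat Z^k=Z^k/\varepsilon_k$, $a_k=\langle\hat Z^k,\mathcal W_k\hat Z^k\rangle$ and $b_k=\|\mathcal W_k\hat Z^k\|$. Then $0\le a_k\le b_k\le1$ and $\varepsilon_{k+1}/\varepsilon_k=b_k+O(\varepsilon_k)$. Since $\mathcal W_k\succeq0$, Jensen's inequality and (8) give $a_{k+1}b_k^2\ge b_k^3-O(\varepsilon_k)$. As $b_k-a_{k+1}\le b_k$, it follows that

$$a_k\le b_k\le a_{k+1}+O(\varepsilon_k^{1/3}).$$

The errors are summable, so $a_k$ and $b_k$ have a common limit $\varrho$. Hence $D_k^{1/k}\to\varrho$, and $\varrho<1$ by Theorem 1.

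*Step 3: Identifying the limit.* We have $\|\mathcal W_k\hat Z^k-a_k\hat Z^k\|^2=b_k^2-a_k^2\to0$. A subsequential limit $(\hat Z,\hat R)$ of $(\hat Z^k,R^k)$ therefore satisfies

$$\|\hat Z\|=1,\qquad \mathcal W_{\hat R}\hat Z=\varrho\hat Z,\qquad \hat R_{ij}A=A.$$

If some $A^\top\hat Z_i$ is nonzero, multiplying by $A^\top$ shows that $\varrho$ is an eigenvalue of $\Pi$. Then $\varrho\le1-\gamma\le1-\mu$.

Otherwise, let $Q$ project onto the orthogonal complement of the range of $A$. It fixes every $\hat Z_i$ and commutes with every $\hat R_{ij}$. Multiply (2) on both sides by $Q$, divide by $\varepsilon_k^2$, and pass to the limit using (7). This gives $\hat Z_i(\hat R_{ij}\hat Z_j)^\top\succeq0$. So $\hat R$ is optimal for $\hat Z$, and Lemma 2 yields $1-\varrho\ge\mu$. ∎

**Proof of Theorem 3.** By padding with zeros, it suffices to take $r=2$ and $p=1$. Balance is the polygon inequality, so there are unit vectors $n_j\in\mathbb R^2$ with $\sum_j\pi_{oj}\psi_jn_j=0$. Set $X_j=\psi_je_1$. Use identities on edges avoiding $o$, and choose $R_{oj}$ with $R_{oj}e_1=n_j$.

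This connection is optimal because $X_o=0$. It satisfies $\mathcal W_RX=(1-\mu)X$, and it remains optimal under scaling. This gives the required run.

In case 1, average $\psi$ over the automorphisms fixing $o$. The numbers $\pi_{oj}\psi_j$ become equal over the neighbors of $o$, of which there are at least two.

In case 2, put $\Phi=\sum_j\pi_{oj}\psi_j$, so that $(I-\Pi-\mu I)\psi=-\Phi e_o$. The projection $u$ of $\psi$ onto $\mathbf1^\perp$ satisfies $\|u\|\le\Phi/(\gamma-\mu)\le2\Phi/\gamma$. Hence $\psi_j=u_j-u_o\le3\Phi/\gamma$, and $\pi_{oj}\psi_j\le\Phi/2$. ∎

### A.4 Analysis of Merging-And-Training

There is no conserved mean to follow. We instead correct each agent's model multiplicatively, so that it follows minibatch SGD up to second-order errors. Below, $\lesssim$ hides only absolute constants.

**Lemma 3.** For every $X$ and every connection $R$, optimal or not, $D(X)\le\|\mathcal L_RX\|/\mu$.

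*Proof.* For $v\in\mathbb R^p$, set $s_l^v=\|X_lv\|$ and $u=s^v-\min_ls_l^v$. The vector $u$ is nonnegative and has a zero entry. By (4),

$$\mathcal E(s^v)=\langle u,(I-\Pi)s^v\rangle\le\|u\|\,\|\mathcal L_RXv\|\le\sqrt{\mathcal E(s^v)/\mu}\;\|\mathcal L_RXv\|.$$

Thus $\mathcal E(s^v)\le\|\mathcal L_RXv\|^2/\mu$.

For each pair $i,j$, some orthonormal basis $\{v\}$ satisfies $d(X_i,X_j)^2=\sum_v(s_i^v-s_j^v)^2$ [19]. To see this, note that by (1) the claim involves only the Gram matrices $\Sigma_l=X_l^\top X_l$. If these are positive definite, take $T\succ0$ with $T\Sigma_iT=\Sigma_j$. The representatives $\Sigma_i^{1/2}$ and $\Sigma_i^{1/2}T$ are optimally aligned, so an eigenbasis of $T$ works. The general case follows by continuity and compactness.

Let $\omega_{ij}=(e_i-e_j)^\top(I-\Pi)^\dagger(e_i-e_j)$. Cauchy–Schwarz gives $(s_i-s_j)^2\le\omega_{ij}\mathcal E(s)$, so

$$d(X_i,X_j)^2\le\omega_{ij}\|\mathcal L_RX\|^2/\mu.$$

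Finally, $\sum_{i<j}\pi_{ij}\omega_{ij}=\operatorname{rank}(I-\Pi)=N-1\le1/\mu$. ∎

**Lemma 4.** Let $F$ be invariant and $L$-smooth. At every $Z\in\mathbb R^{r\times p}$, we have $\nabla F(Z)=ZS$ for a symmetric $S$ with $\|S\|_{\rm op}\le2L$.

*Proof.* Put $G=\nabla F(Z)$. Invariance implies that $GZ^\top$ is symmetric and $\nabla F(OZ)=OG$. Applying smoothness with the reflection $O=I-2zz^\top$ gives $\|z^\top G\|\le L\|z^\top Z\|$ for every unit $z$.

Hence $S_0=Z^\dagger G$ satisfies $ZS_0=G$ and $\|S_0\|_{\rm op}\le L$. With $P=Z^\dagger Z$, the matrix $S_0P=Z^\dagger GZ^\top Z^{\dagger\top}$ is symmetric. Take $S=S_0+(I-P)S_0^\top$. ∎

For a model with several blocks, we apply Lemma 4 to each block. All models and rotations below can then be taken block diagonal.

**Lemma 5.** Let $R\in O(r)$ minimize $\|X_1-RX_2\|$. Let $B_1,B_2$ be symmetric with operator norms at most $\epsilon\le1/10$. Put

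$$Y_l=X_l(I+B_l),\qquad h=d(X_1,X_2)+\|X_1B_1\|+\|X_1B_2\|.$$

Then $\|Y_1-RY_2\|\le2h$ and $\|Y_1-RY_2\|-d(Y_1,Y_2)\lesssim\epsilon h$.

*Proof.* The first claim follows from

$$Y_1-RY_2=X_1(B_1-B_2)+(X_1-RX_2)(I+B_2).$$

Let $J_l=(I+B_l)^{-1}$, and split $J_2J_1=M+\Omega$ into symmetric and skew parts. Then $\|M-I\|_{\rm op}\le3\epsilon$. Since $J_l=I-B_lJ_l$, we have $2\Omega=B_2J_2B_1J_1-B_1J_1B_2J_2$, and so $\|Y_1\Omega\|\lesssim\epsilon h$.

Using $\langle Y_1,Y_1\Omega\rangle=0$, complete the square to get

$$-2\langle X_1,OX_2\rangle=\big\|(Y_1-OY_2)M^{1/2}-Y_1\Omega M^{-1/2}\big\|^2+\text{const},$$

where the constant does not depend on $O\in O(r)$. The left side is minimized by $R$. Comparing with an $O$ attaining $d(Y_1,Y_2)$ gives

$$\|Y_1-RY_2\|-d(Y_1,Y_2)\lesssim\epsilon\,d(Y_1,Y_2)+\|Y_1\Omega\|\lesssim\epsilon h.\qquad∎$$

**Proof of Theorem 4.** Continue the run with $G^k=0$ for $k\ge K$. For a sequence $a$, write $[a]=(\sum_{k\ge0}\|a_k\|^2)^{1/2}$. For nonnegative sequences and $0<\delta\le1$, Young's convolution inequality shows

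$$a_{k+1}\le(1-\delta)a_k+b_k\quad\Longrightarrow\quad[a]\le a_0/\sqrt\delta+[b]/\delta. \tag{9}$$

We drop time indices, mark the next iterate by $+$, and write $\mathcal W=\mathcal W_R$. Set

$$\epsilon=2\alpha L/\mu,\qquad \Gamma=D_0/\sqrt\mu+\alpha[G]/\mu.$$

For small $c$ we have $\epsilon\le\mu/5\le1/10$. Steps 1–3 hold for every realization of the samples.

*Step 1: Disagreement.* Theorem 1 gives $D^+\le(1-\mu/100)D+\alpha\|G\|$. Also $\|X^+-X\|\le D+\alpha\|G\|$.

Let $V^2=\frac1N\sum_{i,j}d(X_i,X_j)^2$. The Araki–Yamagami inequality [22] states that $\||Y|-|Z|\|\le\sqrt2\|Y-Z\|$ for any two matrices of the same size. Together with (1), it gives

$$d(X_i,X_j)\le\big\||X_i|-|X_j|\big\|\le\sqrt2\,d(X_i,X_j).$$

The Poincaré inequality for the matrices $|X_i|$, with $\gamma\ge2\mu$, then gives $V^2\le2D^2/\mu$. By (9),

$$[D]+[X^+-X]+\sqrt\mu\,[V]\lesssim\Gamma. \tag{10}$$

*Step 2: Correctors.* Write $G_i=X_iS_i$ by Lemma 4, with $S_i=0$ for $k\ge K$, and let $\bar S=\frac1N\sum_iS_i$. Define symmetric matrices by

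$$B_i^0=0,\qquad B_i^+=\sum_j\pi_{ij}B_j+\alpha(S_i-\bar S).$$

Their sum over $i$ is zero.

We first bound their operator norms. For $z=e_i-\mathbf1/N$,

$$\|\Pi^tz\|_1^2\le N(1-\mu)^t\langle z,\Pi^tz\rangle,\qquad \sum_{t\ge0}\langle z,\Pi^tz\rangle=\langle z,(I-\Pi)^\dagger z\rangle\le\frac1{N\mu}.$$

The last bound is the dual form of $N\mu u_i^2\le\mathcal E(u)$ from (3). Cauchy–Schwarz gives $\sum_t\|\Pi^tz\|_1\le1/\mu$. Unrolling the recursion therefore shows $\|B_i\|_{\rm op}\le\epsilon$.

Next we bound their action on the models. For any $p\times p$ matrix $M$,

$$\|X_iM\|\le\|X_lM\|+\|M\|_{\rm op}\,d(X_i,X_l). \tag{11}$$

Let $\beta^2=\frac1N\sum_{i,j}\|X_iB_j\|^2$. We have

$$X_i^+B_j^+=X_i(\Pi B)_j+\alpha X_i(S_j-\bar S)+(X_i^+-X_i)B_j^+.$$

Contraction of $\Pi$ on zero-sum families and (11) imply

$$\beta^+\le(1-\mu)\beta+\alpha\|G\|+2\alpha LV+\epsilon\|X^+-X\|.$$

By (9) and (10), $[\beta]\lesssim\Gamma$. Applying (11) with $l$ uniformly distributed also shows

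$$\Big(\sum_{i,j}\pi_{ij}\|X_iB_j\|^2\Big)^{1/2}\le\beta+\epsilon V.$$

Define

$$Y_i=X_i(I+B_i),\qquad h^2=\sum_{i<j}\pi_{ij}\big(d(X_i,X_j)+\|X_iB_i\|+\|X_iB_j\|\big)^2.$$

Since $\pi_{ii}\ge1/2$, the preceding bounds give

$$[h]+[Y-X]+[\mathcal WY-X]\lesssim\Gamma. \tag{12}$$

*Step 3: The corrected models agree to second order.* Direct substitution gives

$$Y_i^+=(\mathcal WY)_i-\alpha X_i\bar S+\zeta_i, \tag{13}$$

$$\zeta_i=(X_i^+-X_i)B_i^++\sum_j\pi_{ij}(X_i-R_{ij}X_j)B_j.$$

By (10), $[\zeta]\lesssim\epsilon\Gamma$.

Put $\tilde D=\mathcal E_R(Y)^{1/2}$ and $y=\|\mathcal L_RY\|$. Lemma 5 gives $\tilde D\le2h$, so $[\tilde D]$ is finite. Lemmas 5 and 3 give

$$\tilde D\le D(Y)+\eta\le y/\mu+\eta \tag{14}$$

for a nonnegative sequence $\eta$ with $[\eta]\lesssim\epsilon\Gamma$.

The spectral theorem gives $\mathcal E_R(\mathcal WY)\le\tilde D^2-y^2$. Because $\bar S$ is common to all agents, $\mathcal E_R(X\bar S)^{1/2}\le2LD$. Since $D(Y^+)^2\le\mathcal E_R(Y^+)$, equations (13) and (14) yield

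$$\tilde D^+\le\sqrt{\tilde D^2-y^2}+\theta,\qquad \theta=2\alpha LD+\|\zeta\|+\eta^+,\qquad[\theta]\lesssim\epsilon\Gamma.$$

Squaring and summing gives $[y]^2\le D_0^2+2[\tilde D][\theta]+[\theta]^2$. Substituting into (14) and solving the quadratic inequality, we find

$$[\tilde D]\lesssim D_0/\mu+\epsilon\Gamma/\mu^2. \tag{15}$$

*Step 4: Descent.* For $k<K$, define the minibatch gradient

$$g_i=\frac1N\sum_j\nabla F^j(X_i;\xi_j).$$

Conditionally on the past, it has mean $\nabla f(X_i)$ and variance at most $\sigma^2/N$. If $O$ attains $d(X_i,X_j)$, then $OX_jS_j=\nabla F^j(OX_j;\xi_j)$. Hence

$$\|X_iS_j-\nabla F^j(X_i;\xi_j)\|\le3L\,d(X_i,X_j).$$

Thus (13) becomes $Y^+=\mathcal WY-\alpha g+\zeta'$, with $\|\zeta'\|\le\|\zeta\|+3\alpha LV$. Setting $\zeta'=0$ for $k\ge K$, we have $[\zeta']\lesssim\epsilon\Gamma$.

The point $(\mathcal WY)_i$ is fixed before the current samples are drawn. Apply smoothness of $f$ at that point. Use polarization on the term containing $g_i$ and Young's inequality on the term containing $\zeta_i'$. Since $\alpha L\le1/4$,

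$$\mathbb Ef(Y_i^+)\le\mathbb E\Big(f((\mathcal WY)_i)-\frac\alpha4\|\nabla f(X_i)\|^2+\frac{\alpha L^2}2\|(\mathcal WY)_i-X_i\|^2+\frac{\|\zeta_i'\|^2}\alpha\Big)+\frac{L\alpha^2\sigma^2}N.$$

The function $f+\frac L2\|\cdot-Y_i\|^2$ is convex. Jensen's inequality and invariance of $f$ therefore give

$$\sum_if((\mathcal WY)_i)\le\sum_if(Y_i)+L\,\mathcal E_R(Y). \tag{16}$$

Let $\mathcal A$ be the left side of the theorem. Sum over agents and over $k<K$, and use $Y^0=X^0$, (12), (15) and $\alpha L\le c\mu^4$. The result is

$$\alpha KN\mathcal A\lesssim N\Delta+KL\alpha^2\sigma^2+\frac{\alpha L^2}{\mu^2}\,\mathbb E\Gamma^2. \tag{17}$$

*Step 5: Closing the bound.* All second moments here are finite, since the gradients have linear growth and bounded variance. Compare $\nabla f^i(X_i)$ with $\nabla f^i(X_l)$ and average over $l$. Assumption 2 then gives

$$\mathbb E\big([G]^2\big)\lesssim KN(\sigma^2+\kappa^2+\mathcal A)+L^2\,\mathbb E\big([V]^2\big).$$

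Insert this and (10) into the definition of $\Gamma$. Since $\alpha^2L^2/\mu^3\le c^2$, the term containing $V$ can be absorbed, leaving

$$\mathbb E\Gamma^2\lesssim\frac{D_0^2}\mu+\frac{\alpha^2KN}{\mu^2}(\sigma^2+\kappa^2+\mathcal A).$$

Substitution into (17) yields

$$\mathcal A\lesssim\frac\Delta{\alpha K}+\frac{L\alpha\sigma^2}N+\frac{\alpha^2L^2}{\mu^4}(\sigma^2+\kappa^2+\mathcal A).$$

For small enough $c$, the last occurrence of $\mathcal A$ is absorbed as well. ∎

**Proof of Corollary 1.** A merging round satisfies $\|X^+\|^2\le\|X\|^2-D^2$. Over the initial rounds, the sum of $D^2$ is therefore at most $\|Z\|^2$. By (16), those rounds raise the average loss by at most $L\|Z\|^2/N$. By Theorem 1, they end with disagreement at most $\mu D(Z)\le\mu\|Z\|$. Thus $\Delta\le\Delta_0$, and Theorem 4 applies. ∎
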